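\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cls}[1]{\mathrm{#1}}
\newcommand{\Ppoly}{\cls{P/poly}}

\begin{document}
\begin{frontmatter}
\title{On-line complexity of stabilization and the value of anticipation for LPV systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much on-line computation is needed to stabilize a discrete-time linear parameter-varying (LPV) system when off-line design is free. The systems considered have a contractive set that allows the state norm to be halved in $N$ steps. The controller can be any deterministic device with finite word length, and it only has to keep the trajectories from the unit cube bounded. It is shown that controllers of size polynomial in $N$ and in the system description always exist if and only if $\cls{PSPACE}\subseteq\Ppoly$, an inclusion widely believed to be false. Necessity holds already for one input, one scheduling variable and a constant input matrix. For explicit systems of this kind, every deterministic stabilizing controller can be brought into a condition in which the sign of its input answers every instance, of a given length, of a $\cls{PSPACE}$-complete problem. The equivalence persists with $N^{1-\varepsilon}$ steps of exact scheduling preview. A preview of $N/30$ steps always permits polynomial size only if integers can be factored by polynomial-size circuits, whereas $N-1$ steps always permit it. Finally, without any complexity assumption, linear gain-scheduled controllers without preview can require an order that is exponential in a power of the system order.
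\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns state-feedback control of linear parameter-varying (LPV) systems $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$, in which the scheduling variable $\theta$ is measured but its future is uncertain. If such a system has a contractive set, then a stabilizing feedback exists \cite{Gutman,Blanchini}. Evaluating that feedback is another matter. Polytopic contractive sets can have very many vertices, and min-max model predictive control (MPC) \cite{LeeYu,Scokaert} works with a scenario tree that grows exponentially with the horizon.

Tube MPC \cite{Langson,Fleming} replaces the tree by a parameterized sequence of sets. Hanema, Lazar and T\'oth \cite{HLT} let the parameterization change along the horizon. They show by examples that this can improve the balance between computation and domain of attraction, and they leave its systematic design open. Their controller is also \emph{anticipative}, meaning that it can use forecasts of $\theta$; see also \cite{HTL,Essick}. Two questions underlie this work. Does a cheap stabilizing controller always exist, so that only a good enough parameterization is missing? And can anticipation take the place of computation?

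The known negative results address different questions. Approximating the joint spectral radius is NP-hard \cite{TB}, and robust multi-stage optimization is hard for levels of the polynomial hierarchy \cite{Goerigk}. Such results, surveyed in \cite{BT}, concern analysis or design, and they allow a controller that is hard to find but cheap to run. Lyapunov functions of stable switched systems can be arbitrarily complex \cite{AJ}, but those systems need no control. Static output-feedback gains can be too long to write down efficiently \cite{ACNT}, but this concerns one controller structure. Hardness for nonlinear control problems goes back to \cite{PT}. The closest result is that of Allender et al.\ \cite{Allender}, who use Arthur--Merlin games to rule out, conditionally, succinct near-optimal policies for factored Markov decision processes. There, the transitions are Boolean computations and the actions are discrete. Here, the dynamics are linear, the input is a real number, the set of good inputs is convex, and there is no cost to optimize.

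As the first contribution, stabilizable single-input LPV systems are constructed for which \emph{every} deterministic stabilizing controller must evaluate a prescribed function from $\cls{PSPACE}$ (Theorem~\ref{thm:oracle}). The statement is unconditional and does not refer to any model of computation.

The second and main contribution answers both questions for deterministic digital controllers, in the worst case over systems whose contractive set halves the state in $N$ steps (Theorem~\ref{thm:main}). Without preview, polynomial-size controllers always exist if and only if $\cls{PSPACE}\subseteq\Ppoly$. With exact preview they exist unconditionally once the preview reaches $N-1$ steps. This length is optimal up to a factor $30$, unless factoring has polynomial-size circuits. The lower bounds hold for systems that can be stabilized without measuring $\theta$ at all. For these systems, the forecast is valuable purely because it saves computation.

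The third contribution is an unconditional lower bound on the order of linear gain-scheduled controllers without preview (Corollary~\ref{cor:linear}).

Several ingredients are borrowed. The use of interactive proofs \cite{LFKN,Shamir} against small policies is from \cite{Allender}. Checking a computation by fingerprints inside a matrix product follows Condon \cite{Condon}. The stabilizing input is a replicating bet as in binomial option pricing \cite{CRR}, and the positive results use finite-step contraction as in \cite{HLT17}. What is new is the way in which boundedness of a linear system forces the controller to take part in the proof.

Section~\ref{sec:prelim} gives the setting. The hard systems are built in Section~\ref{sec:build} and analyzed in Section~\ref{sec:props}. The main result is proven in Section~\ref{sec:main} and applied to two controller classes in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

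\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\B$ is the unit cube of the appropriate dimension. Write $[a..b]$ for the integers from $a$ to $b$. A PC-set is a compact convex set with the origin in its interior. For $\xi,\xi'\in\mathbb{R}^J$, let $\langle\xi,\xi'\rangle=\frac1J\sum_i\xi_i\xi_i'$. Juxtaposition of binary words denotes concatenation.

The class $\Ppoly$ consists of the languages decided by Boolean circuits of polynomial size, with no limit on the effort needed to find the circuits. It contains $\cls{P}$. If it contains $\cls{NP}$, then it contains the whole polynomial hierarchy. If it contains $\cls{NP}\cap\cls{coNP}$, then integers can be factored by polynomial-size circuits. See \cite{AB} for these facts.

\begin{lem}\cite{AGHP}\label{lem:bias}
Given $d$, one can construct in time polynomial in $d$ a list $g_1,\dots,g_J\in\mathbb{F}_2^d$ such that $|\frac1J\sum_i(-1)^{g_i^\top y}|\le\frac18$ for all nonzero $y\in\mathbb{F}_2^d$.
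\end{lem}

\subsection{Problem setting}

Let $\Sigma$ denote the system
\begin{equation}\label{eq:lpv}
x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k),
\end{equation}
with $x(k)\in\mathbb{R}^{n_\mathrm{x}}$, $u(k)\in\mathbb{R}^{n_\mathrm{u}}$ and $\theta(k)\in\Theta=[0,1]^{n_\theta}$. The maps $A$ and $B$ are affine with rational coefficients, and $|\Sigma|$ is the number of bits needed to list all coefficients. The system is called \emph{elementary} if $n_\mathrm{u}=n_\theta=1$ and $B$ is constant.

\begin{defn}\label{def:horizon}
The system $\Sigma$ \emph{has horizon} $N$ if there are $\lambda\in(0,1)$ and $r\ge2^{-N}$ with $\lambda^N\le r/2$, and a PC-set $C$ with $r\B\subseteq C\subseteq\B$, such that for every $(x,\theta)\in C\times\Theta$ some $u\in\B$ gives $A(\theta)x+B(\theta)u\in\lambda C$.
\end{defn}

Thus $C$ is a controlled $\lambda$-contractive set, as assumed for the terminal set in \cite{HLT}. Every state $x$ lies in $(\|x\|/r)C$. By scaling, a policy that uses only present and past values of $\theta$ therefore achieves
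\begin{equation}\label{eq:half}
\|x(N)\|\le\tfrac12\|x(0)\|,\qquad \|u(k)\|\le2^N\|x(0)\|.
\end{equation}

\subsection{Anticipative and digital controllers}

\begin{defn}
A \emph{controller with preview} $p$ is any deterministic rule that selects $u(k)$ from $x(0),\dots,x(k)$ and $\theta(0),\dots,\theta(k+p)$.
\end{defn}

In the terminology of \cite{HLT}, the first $p+1$ sets of the scheduling tube are singletons and the others equal $\Theta$. For a fixed initial state, $u(k)$ is a function of $\theta(0),\dots,\theta(k+p)$ alone.

\begin{defn}
A \emph{digital controller} with preview $p$ consists of a word length $b$, a Boolean circuit, and registers with a fixed initial content. At time $k$, the circuit reads the registers and the values $x(k),\theta(k),\dots,\theta(k+p)$, rounded to the grid $2^{-b}\mathbb{Z}$ and saturated at $\pm2^b$. It returns the new register content and $u(k)$ in the same number format. Its \emph{size} is the total number of gates and of input, output and register bits.
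\end{defn}

Any deterministic algorithm with polynomial time per step, polynomial memory and such an interface is a digital controller of polynomial size. It may use stored data obtained by unlimited off-line computation. A finite word length generally prevents exact convergence, so only the following is required.

\begin{defn}\label{def:suff}
A controller \emph{holds} $\Sigma$ if the state is bounded for every $x(0)\in\B$ and every scheduling signal. Preview $p(N)$ is \emph{sufficient} if there is a polynomial $\pi$ such that, for all $N$, every $\Sigma$ with horizon $N$ is held by a digital controller with preview $p(N)$ and size at most $\pi(|\Sigma|+N)$.
\end{defn}

\section{Hard systems: construction}\label{sec:build}

The system constructed in this section stores a position $c$ of a game as a vector $mE(c)$. The scheduling signal spells out the moves, and a wrong move makes the state small. Before each coin of the game is revealed, the input places a bet on it, which is added to or subtracted from the amplitude $m$.

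\subsection{Games}

Let $V$ be a Boolean circuit with inputs $(\phi,s_1,a_1,\dots,s_D,a_D)$. Here $\phi\in\bits^\nu$ is the \emph{instance}, the $s_j\in\bits$ are \emph{coins}, and the $a_j$ are \emph{messages}. The messages $a_1,\dots,a_{D-1}$ have $\nu$ bits, and $a_D$ has any fixed length. Let $|V|$ count the gates and inputs.

A \emph{position at level} $j\in[0..D-1]$ is a history $c=(\phi,s_1,a_1,\dots,s_j,a_j)$. Positions at level $0$ are \emph{roots} and are identified with instances. On complete histories set $\omega=V$, and on positions define recursively
\begin{equation*}
\omega_s(c)=\max_a\omega(c,s,a),\qquad \omega(c)=\tfrac12\bigl(\omega_0(c)+\omega_1(c)\bigr).
\end{equation*}

\begin{defn}
The circuit $V$ is a \emph{$D$-round game} for $f:\bits^\nu\to\bits$ if, for all $\phi$,
\begin{equation}\label{eq:game}
\omega_{f(\phi)}(\phi)=1,\qquad \omega_{1-f(\phi)}(\phi)\le\tfrac12 .
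\end{equation}
\end{defn}

\begin{lem}\label{lem:games}
Let $f$ be the indicator function of a language $L$ on words of length $\nu$. If $L\in\cls{PSPACE}$, then a game for $f$ can be constructed in time polynomial in $\nu$. If $L\in\cls{NP}\cap\cls{coNP}$, this can be done with $D=1$.
\end{lem}
\begin{pf}
Every language in $\cls{PSPACE}$ has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $\frac12$ \cite{Shamir}, \cite[Ch.~8]{AB}. Let $V$ run the verifier for $L$ if $s_1=1$ and the verifier for its complement if $s_1=0$. The required format is reached by splitting and padding messages and by inserting coins and messages that $V$ ignores. For the second claim, $V$ checks that $a_1$ is a witness for the assertion $f(\phi)=s_1$.\qed
\end{pf}

The game is made cyclic as follows. Let $c$ be a position at level $j$. The move $(c,s,c')$ is \emph{legal} if
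\begin{enumerate}[(i)]
\item $j<D-1$ and $c'=(c,s,a)$ for some message $a$; or
\item $j=D-1$, $\omega_s(c)=1$, and $c'$ is any root.
\end{enumerate}
Encode positions injectively as words $(q,a)$ of a common length $d$. The last $\nu$ bits $a$ are the latest message, or the instance in the case of a root. The part $q$ holds the level and the rest of the history, so it is the same for all roots.

Legality of $(c,s,(q',a'))$ does not depend on $a'$. It is verified by a NAND circuit of size polynomial in $|V|$ that reads $c$, $s$, $q'$ and a witness, namely $a_D$ in case (ii). This circuit rejects words $c$ that encode no position.

\subsection{Checking a move by a matrix product}

Consider binary words $w=(c,s,z,c')$ of a fixed length $\ell$. The part $z$ lists a witness and, for each gate of the legality circuit, a triple of bits. The word is called \emph{correct} if:
\begin{enumerate}[(a)]
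\item in each triple, the third bit is the NAND of the first two;
\item the first two bits of each triple equal the bits of $w$ to which that gate is wired, and the output gate has third bit $1$.
\end{enumerate}
Every correct word describes a legal move, and every legal move has a correct word. The last $\nu$ bits of a correct word can be changed freely.

Using Lemma~\ref{lem:bias}, define $E(c)\in\{-1,1\}^J$ by $E(c)_i=(-1)^{g_i^\top c}$. Then
\begin{equation}\label{eq:code}
\langle E(c),E(c)\rangle=1,\qquad |\langle E(c),E(\tilde c)\rangle|\le\tfrac18\quad(c\ne\tilde c).
\end{equation}

\begin{lem}\label{lem:check}
In time polynomial in $|V|$ one can construct rational matrices $F_t^0,F_t^1$, $t\in[1..\ell]$, of norm at most one, such that for all $w=(c,s,z,c')$ the map $M_w=2F_\ell^{w_\ell}\cdots F_1^{w_1}$ from $\mathbb{R}^J\times\mathbb{R}$ to $\mathbb{R}^J$ is
\begin{equation}\label{eq:M}
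M_w(\xi,v)=\chi(w)\bigl(\langle E(c),\xi\rangle+(-1)^sv\bigr)E(c').
\end{equation}
Here $\chi(w)=1$ if $w$ is correct, and $|\chi(w)|\le\frac18$ otherwise.
\end{lem}
\begin{pf}
Three matrix products are built, each with one factor per bit of $w$.

\emph{Transport.} On reading the bit $c_t$, multiply each $\xi_i$ by $(-1)^{(g_i)_tc_t}$ and keep $v$. On reading $s$, replace $(\xi,v)$ by the vector in $\mathbb{R}^J$ whose entries all equal $\frac12(\frac1J\sum_i\xi_i+(-1)^sv)$. Apply the identity during $z$. During $c'$, change signs as for $c$. The result is $\frac12(\langle E(c),\xi\rangle+(-1)^sv)E(c')$.

\emph{Test of (a).} Outside the triples, use the scalar $1$. On the first bit $\sigma_1$ of a triple, use the column indexed by $(\sigma_2,\sigma_3)\in\bits^2$ whose entry is $1$ if $\sigma_3=\mathrm{NAND}(\sigma_1,\sigma_2)$ and $0$ otherwise. On the second bit, select the two entries with that value of $\sigma_2$. On the third bit, select the entry with that value of $\sigma_3$. The product is the indicator of (a).

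\emph{Test of (b).} Condition (b) is an affine system $Hw=h$ over $\mathbb{F}_2$. Take a list $g_1',\dots,g_{J'}'$ from Lemma~\ref{lem:bias} in the dimension of $h$. Copy the scalar $1$ into $J'$ entries with signs $(-1)^{g_i'^\top h}$. On reading $w_t$, multiply entry $i$ by $(-1)^{(H^\top g_i')_tw_t}$. Finally average the entries. The copying and averaging are merged into the first and last factors. The product is $\frac1{J'}\sum_i(-1)^{g_i'^\top(Hw-h)}$, which is $1$ if (b) holds and has modulus at most $\frac18$ otherwise.

Every factor has absolute row sums at most one. Let $F_t^\sigma$ be the Kronecker product of the three factors for $w_t=\sigma$. Its norm is at most one, and the mixed-product rule gives \eqref{eq:M}, with $\chi$ the product of the two tests.\qed
\end{pf}

\subsection{The LPV system}

Fix an integer $p\ge0$ and put
\begin{equation*}
\Lambda=p+1+\ell,\quad \lambda=1-\frac1{10D\Lambda},\quad \gamma=\lambda^{-\Lambda},\quad \Gamma=\gamma^2 .
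\end{equation*}
Since $0.9\le\lambda^{D\Lambda}\le e^{-1/10}$, it holds that
\begin{equation}\label{eq:gains}
\gamma^D\ge e^{1/10},\qquad 1<\Gamma\le\Gamma^D\le\tfrac54 .
\end{equation}
For $\theta\in[0,1]$, let $G_j(\theta)=I$ for $j\in[1..p]$, and let $G_{p+t}(\theta)=(1-\theta)F_t^0+\theta F_t^1$ for $t\in[1..\ell]$.

\begin{defn}
The system $\Sigma(V,p)$ has state $x=(y^0,\dots,y^{\Lambda-1})$, with $y^0\in\mathbb{R}^J$, and dynamics
\begin{align*}
y^1(k+1)&=2\lambda^{-1}\bigl(y^0(k),u(k)\bigr),\\
y^{j+1}(k+1)&=\lambda^{-1}G_j(\theta(k))\,y^j(k),\quad j\in[1..\Lambda-1],
\end{align*}
where $y^\Lambda$ stands for $y^0$.
\end{defn}

This system is elementary, and it is constructed in time polynomial in $|V|+p$. A passage through all $\Lambda$ layers is called a \emph{stage}. If $\theta(k+p+1),\dots,\theta(k+p+\ell)$ is a binary word $w$, then
\begin{equation}\label{eq:stage}
y^0(k+\Lambda)=\gamma M_w\bigl(y^0(k),u(k)\bigr).
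\end{equation}
No other input appears in \eqref{eq:stage}. Moreover, a controller with preview $p$ must choose $u(k)$ before it sees any bit of $w$.

\section{Hard systems: properties}\label{sec:props}

Throughout this section, $V$ is a $D$-round game for $f$.

\subsection{Stabilizability}

\begin{prop}\label{prop:stab}
The system $\Sigma(V,p)$ has horizon $N=28D\Lambda$, with $r=\frac18$ and a polytope $C$. The contracting input can be chosen independently of $\theta$.
\end{prop}
\begin{pf}
\emph{Step 1: a set for one stage.} For a position $c$ at level $j$, define
\begin{align*}
\kappa(c)&=\Gamma^j\bigl(2-\omega(c)\bigr),\\
v(c)&=\tfrac12\Gamma^j\bigl(\omega_1(c)-\omega_0(c)\bigr).
\end{align*}
Then $\kappa(c)\le2\Gamma^j\le\frac52$ and $|v(c)|\le\frac12\Gamma^j\le\frac58$, and
\begin{equation}\label{eq:bet}
\kappa(c)+(-1)^sv(c)=\Gamma^j\bigl(2-\omega_s(c)\bigr).
\end{equation}
By \eqref{eq:game}, a root has $\omega\le\frac34$, hence $\kappa\ge\frac54\ge\Gamma^D$. A position at level $j\ge1$ has $\kappa\ge\Gamma^j$. Thus $\kappa\ge\Gamma$ for all positions.

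Let $C_0$ be the convex hull of $\B$ and all points $\pm\kappa(c)E(c)$, so that $\B\subseteq C_0\subseteq\frac52\B$. The claim is that for each $\xi\in C_0$ there is a $v$ with $|v|\le\frac58$ and
\begin{equation}\label{eq:claim}
\Gamma M_w(\xi,v)\in C_0\quad\text{for all }w\in\bits^\ell .
\end{equation}
By convexity and symmetry, it suffices to treat $\xi\in\B$, with $v=0$, and $\xi=\kappa(c)E(c)$, with $v=v(c)$.

If $w$ is not correct, then in both cases
\begin{equation*}
\|\Gamma M_w(\xi,v)\|\le\tfrac54\cdot\tfrac18\cdot\bigl(\tfrac52+\tfrac58\bigr)<1 .
\end{equation*}
Let $w=(\tilde c,s,z,c')$ be correct. Then $c'$ is a position and $\Gamma M_w(\xi,v)=\Gamma tE(c')$, where $t=\langle E(\tilde c),\xi\rangle+(-1)^sv$. It remains to show that $\Gamma|t|\le\kappa(c')$.
\begin{itemize}
\item If $\xi\in\B$ and $v=0$, then $|t|\le1$, which suffices.
\item If $\xi=\kappa(c)E(c)$ and $\tilde c\ne c$, then \eqref{eq:code} gives $|t|\le\Gamma^j(\frac28+\frac12)\le\frac{15}{16}$.
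\item If $\tilde c=c$ and $j<D-1$, then $\omega(c')\le\omega_s(c)$. By \eqref{eq:bet}, $0<\Gamma t\le\Gamma^{j+1}(2-\omega(c'))=\kappa(c')$.
\item If $\tilde c=c$ and $j=D-1$, then $\omega_s(c)=1$ and $c'$ is a root. By \eqref{eq:bet}, $\Gamma t=\Gamma^D\le\kappa(c')$.
\end{itemize}
This proves \eqref{eq:claim}.

\emph{Step 2: the other layers.} For $j\in[1..\Lambda-1]$, let $C_j$ be the polytope of all $y$ with $\|y\|\le5\lambda^{-2j}$ and
\begin{equation*}
\Gamma\lambda^{2j}G_{\Lambda-1}(\sigma_{\Lambda-1})\cdots G_j(\sigma_j)\,y\in C_0
\end{equation*}
for all binary $\sigma_j,\dots,\sigma_{\Lambda-1}$. Put $C_\Lambda=C_0$. Since $\|G_j\|\le1$ and $\Gamma=\lambda^{-2\Lambda}$, it holds that $\lambda^{-2}G_j(\theta)C_j\subseteq C_{j+1}$ for $\theta\in\bits$, and by convexity for $\theta\in[0,1]$. For $\xi\in C_0$ and $v$ as in \eqref{eq:claim}, also $2\lambda^{-2}(\xi,v)\in C_1$. Hence the input $u=v$ maps $C'=C_0\times\dots\times C_{\Lambda-1}$ into $\lambda C'$ for every $\theta$.

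By \eqref{eq:gains}, $\frac45\B\subseteq C'\subseteq\frac{25}4\B$. Therefore $C=\frac4{25}C'$ satisfies $\frac18\B\subseteq C\subseteq\B$ and needs only inputs in $\B$. Finally, $\lambda^N\le e^{-2.8}<\frac1{16}$.\qed
\end{pf}

\subsection{What a stabilizing controller must compute}

By \eqref{eq:game}, there is a position $c^\circ$ at level $D-1$ that has a legal move. Let $x^\circ$ be the state with $y^1=(E(c^\circ),0)$ and all other layers zero, so that $\|x^\circ\|=1$.

\begin{thm}\label{thm:oracle}
Let $\alpha\in(0,1]$. Suppose that a controller with preview $p$ keeps the state of $\Sigma(V,p)$ bounded from $x(0)=\alpha x^\circ$, for each binary scheduling signal. Then:
\begin{enumerate}[(i)]
\item There is a binary word $W$ such that, for every $\phi\in\bits^\nu$ and every signal beginning with $W\phi0^{p+1}$, the input $u(|W|+\nu)$ is positive if $f(\phi)=1$ and negative if $f(\phi)=0$.
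\item If $|u(k)|\le U$ on all these trajectories, where $U\ge1$, then one can take
\begin{equation}\label{eq:W}
|W|\le\Lambda+10D\Lambda\ln(22DU/\alpha).
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
\emph{Proof of (i).} Call a word $W$ \emph{ready with amplitude} $m>0$ if, for every $\phi$, every signal beginning with $W\phi$ gives $y^0(|W|+\nu)=mE(\phi)$. Here $\phi$ also denotes the corresponding root.

Let $W_0$ be $0^p$ followed by a correct word for a move from $c^\circ$, with its last $\nu$ bits removed. By Lemma~\ref{lem:check}, $W_0$ is ready with amplitude $m_0=\frac\alpha2\lambda^{1-\Lambda}\ge\frac\alpha2$. Also $|W_0|\le\Lambda$.

Suppose that $W_i$ is ready with amplitude $m_i$ but does not have the property in (i). Then there is a $\phi$ such that the input $v=u(|W_i|+\nu)$ on $W_i\phi0^{p+1}$ satisfies $(-1)^{f(\phi)}v\ge0$. Extend $W_i\phi$ by $D$ stages in the following way.

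Each stage starts with $y^0=mE(c)$ for a position $c$ and some $m>0$. Append $0^{p+1}$. This determines the input $v$ at the start of the stage, because the preview is $p$. In the first stage take $s=f(\phi)$. In the later stages take a coin $s$ with $(-1)^sv\ge0$.

In the first stage, $\omega_s(c)=1$ by \eqref{eq:game}. Whenever $\omega_s(c)=1$ and the level is below $D-1$, there is a legal move to a position $c'$ with $\omega(c')=1$, and then $\omega_0(c')=\omega_1(c')=1$. By choosing these moves, $\omega_s(c)=1$ is maintained in every stage. In particular, in the last stage the move to any root is legal.

In each stage, append a correct word for the chosen move. By \eqref{eq:M} and \eqref{eq:stage}, the stage ends with $y^0=m^+E(c')$, where
\begin{equation}\label{eq:amp}
m^+=\gamma\bigl(m+(-1)^sv\bigr)\ge\gamma m .
\end{equation}
Remove the final $\nu$ bits of the last stage and call the result $W_{i+1}$. These bits are free, and the inputs in \eqref{eq:amp} were determined without them. So $W_{i+1}$ is ready, with $|W_{i+1}|=|W_i|+D\Lambda$ and, by \eqref{eq:gains}, amplitude $m_{i+1}\ge e^{1/10}m_i$.

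If this construction never stopped, the words $W_i$ would define one binary signal along which $\|x(|W_i|+\nu)\|\ge m_i\to\infty$. Hence some $W_i$ has the property in (i).

\emph{Proof of (ii).} From any ready word, the stages above can be continued forever with arbitrary instances, if the sign condition at the roots is dropped. Every stage then gives $m^+\ge\gamma(m-U)$. Equivalently, $m^+-m^\ast\ge\gamma(m-m^\ast)$ with $m^\ast=\gamma U/(\gamma-1)$. Boundedness thus forces $m_i\le m^\ast$ for all $i$. Since $\gamma\ge1+1/(10D)$, it holds that $m^\ast\le11DU$. Together with $m_i\ge\frac\alpha2e^{i/10}$, this gives $i\le10\ln(22DU/\alpha)$ and hence \eqref{eq:W}.\qed
\end{pf}

\begin{cor}\label{cor:circuit}
If a digital controller of size $S$ with preview at most $p$ holds $\Sigma=\Sigma(V,p)$, then $f$ has a Boolean circuit of size $(S+|V|+p)^{O(1)}$, with an absolute exponent.
\end{cor}
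\begin{pf}
Apply Theorem~\ref{thm:oracle} with $\alpha=1$ and $U=2^b\le2^S$. By \eqref{eq:W}, the length of $W$ is polynomial in $S+|V|+p$. Hard-wire $x^\circ$ and $W$, and unroll the closed loop for $|W|+\nu+1$ steps on the signal $W\phi0^{p+1}$. Between the copies of the controller circuit, compute the state in exact rational arithmetic and round it. The entries of $x(k)$ have $O(k|\Sigma|+S)$ bits, so the whole circuit has polynomial size. The sign of the last input gives $f(\phi)$.\qed
\end{pf}

\begin{rem}
Only the values $\theta\in\bits$ are used in Theorem~\ref{thm:oracle}, and the input in Proposition~\ref{prop:stab} does not use $\theta$. The lower bounds therefore also apply to switched systems with two modes, and to robust control with an unmeasured parameter.
\end{rem}

\section{Complexity of stabilization}\label{sec:main}

\subsection{Block controllers}

The following proposition supplies the upper bounds. It covers all systems \eqref{eq:lpv}, including those with a parameter-dependent input matrix.

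\begin{prop}\label{prop:upper}
Let $\Sigma$ have horizon $N$ and let $\delta\in(0,\frac12]$. In each of the cases
\begin{enumerate}[(i)]
\item $p=0$ and $\cls{PSPACE}\subseteq\Ppoly$,
\item $p=\lfloor N/R\rfloor$ for a fixed integer $R\ge1$, and $\cls{NP}\subseteq\Ppoly$,
\item $p=N-1$,
\end{enumerate}
there is a digital controller with preview $p$, of size polynomial in $|\Sigma|+N+\log(1/\delta)$, that holds $\Sigma$. For $x(0)\in\B$ and all multiples $k$ of $N$, it achieves
\begin{equation}\label{eq:block}
\|x(k+N)\|\le\tfrac12\|x(k)\|+\delta .
\end{equation}
\end{prop}
\begin{pf}
On the domain $\|x(0)\|\le1$, $\theta(i)\in\Theta$, $\|u(i)\|\le2^N$, the state $x(N)$ is a Lipschitz function of these arguments with constant $2^{O(N|\Sigma|)}$. Choose $b\ge N$ with $b=O(N|\Sigma|+\log(1/\delta))$ such that $2^{-b}\le\delta/4$ and such that rounding all arguments changes $x(N)$ by at most $\delta/4$.

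The controller works in blocks of $N$ steps. At the start of a block it stores the rounded state $\hat x\in\B$. Consider the following finite game with $\lceil N/(p+1)\rceil$ rounds. In each round, an opponent reveals the next $p+1$ scheduling values on the grid, or all remaining ones if fewer are left. The controller replies with as many grid inputs of norm at most $2^N\|\hat x\|$. It wins if the exact model, started at $\hat x$, ends with norm at most $\frac12\|\hat x\|+\delta/4$.

Rounding the inputs of the policy \eqref{eq:half} gives a winning strategy. Any winning strategy, applied to the true system with the rounded scheduling values, gives \eqref{eq:block}. Since $\delta\le\frac12$, the next block again starts in $\B$, so the system is held. The registers store $\hat x$, a counter and the moves of the current block. It remains to compute a winning move.

In case (i), the game has polynomially many moves of polynomial length. Each bit of the lexicographically first winning move is thus computable in polynomial space, and has a polynomial-size circuit by assumption. In case (ii), there are at most $R$ rounds. These bits are then computable in a fixed level of the polynomial hierarchy, which lies in $\Ppoly$ by assumption. In case (iii), there is one round. Minimizing the final norm over real inputs of norm at most $2^N\|\hat x\|$ is a linear program of polynomial size, with value at most $\frac12\|\hat x\|$. Its solution is found in polynomial time and then rounded.\qed
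\end{pf}

\subsection{Main result}

\begin{thm}\label{thm:main}
In the sense of Definition~\ref{def:suff}:
\begin{enumerate}[(i)]
\item Preview $0$ is sufficient if and only if $\cls{PSPACE}\subseteq\Ppoly$. The same is true of preview $\lfloor N^{1-\varepsilon}\rfloor$, for each fixed $\varepsilon\in(0,1)$.
\item For each fixed integer $R\ge30$, preview $\lfloor N/R\rfloor$ is sufficient if $\cls{NP}\subseteq\Ppoly$, and only if $\cls{NP}\cap\cls{coNP}\subseteq\Ppoly$.
\item Preview $N-1$ is sufficient.
\end{enumerate}
The ``only if'' statements remain true when only elementary systems with $r=\frac18$ have to be held.
\end{thm}
\begin{pf}
Additional preview can be ignored, so the ``if'' statements and (iii) follow from Proposition~\ref{prop:upper}.

\emph{Necessity in (i).} It is enough to treat preview $\lfloor N^{1-\varepsilon}\rfloor$. Let $L\in\cls{PSPACE}$, and let $V$ be the game of Lemma~\ref{lem:games} for length $\nu$. Take
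\begin{equation*}
p=\max\bigl\{\ell+1,\lceil(56D)^{1/\varepsilon}\rceil\bigr\},
\end{equation*}
which is polynomial in $\nu$. By Proposition~\ref{prop:stab}, $\Sigma(V,p)$ has horizon $N=28D\Lambda\le56Dp\le p^{1+\varepsilon}$. Hence $N^{1-\varepsilon}\le p$. If the preview is sufficient, then $\Sigma(V,p)$ is held by a digital controller with preview at most $p$ and size polynomial in $\nu$. Corollary~\ref{cor:circuit} gives $L\in\Ppoly$.

\emph{Necessity in (ii).} Let $L\in\cls{NP}\cap\cls{coNP}$. Take the one-round game of Lemma~\ref{lem:games} and $p=14(\ell+1)$. Then $N=28\Lambda=30p$, so $\lfloor N/R\rfloor\le p$. Corollary~\ref{cor:circuit} again gives $L\in\Ppoly$.\qed
\end{pf}

The equivalence in (i) shows that a complexity assumption cannot be avoided. An unconditional proof that preview $0$ is not sufficient would separate $\cls{PSPACE}$ from $\Ppoly$.

\section{Examples}\label{sec:ex}

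\subsection{Tube MPC}

Equip $\Sigma(V,0)$ with unit cubes as state and input constraints. The polytope $C$ of Proposition~\ref{prop:stab} is then an admissible terminal set in the sense of \cite{HLT}. A continuous, positively homogeneous terminal controller is obtained by interpolating the vertex inputs \cite{Gutman}. So these systems belong to the class for which heterogeneous tubes were designed.

Now let $V$ range over the games for a $\cls{PSPACE}$-complete language, and assume that $\cls{PSPACE}\not\subseteq\Ppoly$. By Corollary~\ref{cor:circuit}, no choice of cross sections, control parameterizations and terminal ingredients has a polynomial-size digital implementation that holds these systems. The same is true of explicit MPC and of neural approximations, even if no stability certificate is requested.

Giving up most of the domain of attraction does not help. If the state only has to stay bounded from $2^{-t}\B$, then Theorem~\ref{thm:oracle} applies with $\alpha=2^{-t}$. The bound \eqref{eq:W} grows linearly in $t$, so the conclusion is unchanged for every $t$ polynomial in $\nu$.

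\subsection{Linear gain-scheduled controllers}

Consider controllers of order $n_\mathrm{c}$ of the form
\begin{equation}\label{eq:lin}
\begin{aligned}
x_\mathrm{c}(k+1)&=A_\mathrm{c}(\theta(k))x_\mathrm{c}(k)+B_\mathrm{c}(\theta(k))x(k),\\
u(k)&=C_\mathrm{c}(\theta(k))x_\mathrm{c}(k)+D_\mathrm{c}(\theta(k))x(k),
\end{aligned}
\end{equation}
with arbitrary real matrix functions and $x_\mathrm{c}(0)=0$. A contractive polytope as in Proposition~\ref{prop:stab} yields a stabilizing controller of this form by lifting to its vertices \cite{BMM}. The next result shows that a very large order cannot be avoided.

\begin{cor}\label{cor:linear}
For every even $\nu\ge2$ there is an elementary system, with order $n_\mathrm{x}$ and horizon polynomial in $\nu$, such that every controller \eqref{eq:lin} that holds it has $n_\mathrm{c}\ge2^{\nu/4}-n_\mathrm{x}$.
\end{cor}
\begin{pf}
Split $\phi=\phi'\phi''$ into halves, and let $f(\phi)$ be their inner product modulo $2$. The circuit $V$ that tests $s_1=f(\phi)$ is a one-round game for $f$. Apply Theorem~\ref{thm:oracle}(i) to $\Sigma(V,0)$.

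On the signal $W\phi'\phi''0$, the closed-loop state at time $|W|+\nu/2$ depends only on $\phi'$. The input $u(|W|+\nu)$ is obtained from it by a linear functional that depends only on $\phi''$. The matrix of these inputs, indexed by $(\phi',\phi'')$, therefore has rank at most $n_\mathrm{x}+n_\mathrm{c}$. Its sign pattern is that of a Hadamard matrix of order $2^{\nu/2}$. By Forster's theorem \cite{Forster}, a real matrix with the sign pattern of a Hadamard matrix of order $n$ has rank at least $\sqrt n$.\qed
\end{pf}

\section{Concluding remarks}\label{sec:concl}

In this paper, the existence of polynomial-size deterministic digital controllers for LPV systems with a contractive set was shown to be equivalent to $\cls{PSPACE}\subseteq\Ppoly$. An exact scheduling preview over the whole horizon $N$ reduces the on-line task to linear programming. Unless factoring has polynomial-size circuits, a preview of $N/30$ steps does not always allow a controller of polynomial size.

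These are worst-case statements about specially constructed systems of growing order. They do not exclude efficient tube parameterizations for low-order or structured systems, and they do not cover randomized controllers. Open questions include the best constant in place of $30$, an exact condition in Theorem~\ref{thm:main}(ii), and the effect of inexact forecasts.

\end{document}
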